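# In-Place Biconnectivity: Randomized O((n+m)^{1+ε}) Work with Polylogarithmic Auxiliary Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that process a read-only graph in strongly sublinear auxiliary space pay for the memory they save with extra work. For biconnectivity on sparse graphs, the product of work and space is roughly quadratic or worse in all published algorithms that we know of, including the parallel in-place algorithm of Gu, Obeya, and Shun.

We show that this tradeoff is unnecessary. For every constant ε > 0, we give a Monte Carlo algorithm that lists all bridges and articulation points of a simple undirected graph, given as read-only adjacency arrays. It uses O((n+m)^{1+ε}) work and (log n)^{O(1/ε)} auxiliary space. The algorithm is sequential and writes its output to a stream. Its main tool is a recursive construction of *safe sets*: sets of logarithmic size that cannot straddle an unknown articulation point without containing it.

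## 1 Introduction

When a graph nearly fills a machine's memory, there may be no room to keep a record for each vertex. Gu, Obeya, and Shun [14] formalized this setting with their parallel in-place (PIP) models. In their relaxed model they obtained work-efficient algorithms for problems on arrays, lists, and trees, but not for problems on general graphs. Their biconnectivity algorithm, based on the implicit decomposition of Ben-David et al. [4], builds an oracle in O(m^{1−δ}) space with O(m^{1+δ}) expected work. Each factor saved in space is thus lost in work. The same holds for the best published tradeoff for s–t connectivity, which takes time about n²/S with space S [18].

This paper removes that tradeoff for biconnectivity. Table 1 compares the bounds.

**Theorem 1.** *Fix ε > 0. Let G be a simple undirected graph with n vertices and m edges, given as read-only adjacency arrays. There is a sequential randomized algorithm that uses O((n+m)^{1+ε}) work and (log n)^{O(1/ε)} auxiliary space and, with high probability, writes exactly the following to an output stream:*

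- *every bridge, once;*
- *every vertex that lies in d ≥ 2 blocks, d − 1 times.*

*Within the same bounds, one can count the blocks and the 2-edge-connected components, and decide whether two given vertices share a block or a 2-edge-connected component.*

| Algorithm | Work | Auxiliary space |
|---|---|---|
| Depth-first search [22] | O(m) | O(n) words |
| Space-efficient depth-first search [6] | m·polylog(n) | O(n) bits |
| PIP oracle [14], 1/2 < δ < 1 | O(m^{1+δ}) expected | O(m^{1−δ}) words |
| O(m) connectivity tests [18] | mn²·polylog(n) | O(log n) bits |
| **Theorem 1** | **O(m^{1+ε})** | **(log n)^{O(1/ε)} words** |

*Table 1: Biconnectivity of read-only graphs with m ≥ n. The last three rows are randomized.*

The improvement concerns work and space only. Unlike [14], we prove no span bound below the work, and we do not store an oracle.

A fast connectivity test does not by itself give Theorem 1, since we cannot afford one test per vertex. Two examples show the difficulty. In a long ladder pinched at one vertex, the articulation point is visible locally, but it is hidden among linearly many cuts of size two. When two high-girth expanders are joined by an edge, small neighborhoods give no hint of where the bridge is. A general graph can mix these two behaviors at every scale.

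Safe sets, introduced in Section 3, handle both. We travel from a vertex to a distant random landmark while keeping O(log n) suspects, in such a way that if a designated articulation point was crossed, it is a suspect. Section 4 turns this local search into a listing of all articulation points. Both sections use a routine that explores a graph in small space. We know of no published proof of the bound that we need for it, so the appendix gives one.

## 2 Preliminaries

**Model.** We use a word RAM with logarithmic word size. The degree and the i-th neighbor of a vertex can be read in constant time, and the output is write-only. Let N = n + m, fix ε ∈ (0,1], and assume that N is sufficiently large. The notation Õ hides factors (log N)^{O(1/ε)}.

**Problem definitions.** An *articulation point* is a vertex, and a *bridge* is an edge, whose removal disconnects its component. A *block* is a maximal 2-connected subgraph or a bridge.

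We work in the graph G′ obtained by subdividing every edge uv with an *edge-vertex* named {u,v}. It has N vertices, and its adjacency arrays are simulated from those of G. Its articulation points are the articulation points and the bridges of G.

An *arc* is an edge of G′ with a direction. Every arc has exactly one edge-vertex as an endpoint, and every edge-vertex is an endpoint of four arcs. Hence at most 4(|C|+|Z|) arcs have their tail in a component C of G′ − Z.

**Probability.** Let γ be a power of two between c log N and 2c log N, for a large constant c. A probability is *negligible* if it is at most N^{O(1)}·2^{−Ω(γ)}, with hidden constants independent of c.

A *random set of rate p* contains each element with probability p, where 1/p is a power of two. It is given by an r-wise independent polynomial hash function of O(r) words, with r = γ unless stated otherwise.

Let Y be a sum of t-wise independent variables in [0,1], where t ≥ 4 is even. Bellare and Rompel [3] show that Pr[|Y − EY| ≥ A] ≤ 8((t·EY + t²)/A²)^{t/2}. For r-wise independent variables, taking t close to min(r, λ/16) gives

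(1) if EY ≤ λ, then Pr[|Y − EY| ≥ λ/2] = O(2^{−Ω(min(r,λ))}).

**Exploration.** The following lemma is proved in the appendix.

**Lemma 2.** *Let Z be a set of Õ(1) vertices, let x ∉ Z have positive degree in G′, and let B ≤ N². Let C be the component of x in G′ − Z. The procedure* Explore(x,Z,B) *uses Õ(B^{1+ε}) work and Õ(1) space. It reports arcs with tail in C, possibly with repetitions. Except with negligible probability, either*

- *it returns* complete *and has reported all such arcs, or*
- *it returns* large *and has reported more than B distinct arcs.*

*It obtains vertices of C only by copying x, copying a stored vertex, or stepping from a stored vertex to a neighbor outside Z.*

A vertex outside Z is *seen* if it is an endpoint of a reported arc. In a correct run, the answer *large* implies that more than B/4 − |Z| vertices were seen. The answer is *complete* whenever B ≥ 4(|C|+|Z|).

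**Replaying a walk.** Tracing back how a seen vertex was obtained gives a walk to it from x in G′ − Z. We need random access to this walk, which is too long to store.

For this we use Nisan's generator [20]. Consider a computation that has σ bits of space and reads at most 2^σ random bits, each once. The generator replaces these bits using a seed of O(σ²) bits. It changes the acceptance probability by at most 2^{−σ}, and each bit is computable in poly(σ) time and space.

Taking σ = Õ(1) large enough, the probability that Explore sees a given easily tested set changes negligibly. A run is now determined by its seed. To find the i-th vertex of the walk, we repeat the run and annotate each stored vertex with the length and the i-th vertex of its own walk. Thus one access costs one run.

## 3 Safe Sets

Let Γ be G′ with at most one vertex deleted. The deleted vertex is implicitly added to Z in every call to Explore. Let s be a vertex and T a set of vertices, such that s ∉ T and s has a path to T in Γ. Only the component of s matters, so we treat Γ as connected.

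A *separator* is a vertex outside T ∪ {s} that lies on every path from s to T. Vertices are totally ordered by *priority*. We assume that priority comparisons and membership in T take Õ(1) work and space.

**Theorem 3.** *Suppose that we are given U ≤ N such that, for every separator z, the component of s in Γ − z has at most U vertices. Then a procedure* TopSep(Γ,s,T,U) *returns the separator of highest priority, or reports that there is none. It uses Õ(U^{1+2ε}) work and Õ(1) space, and errs with negligible probability.*

A candidate z ∉ T ∪ {s} is easy to check: we accept it if Explore(s,{z},4U+8) returns *complete* without seeing T. So we may assume that the highest-priority separator z\* exists, and it suffices to produce few candidates that include z\*.

**Definition.** A set of vertices is *safe* if it contains z\* or lies within one component of Γ − z\*.

Singletons are safe, and so is the union of two intersecting safe sets. A safe set that contains s and a vertex outside the component of s in Γ − z\* must contain z\*. We will build a small set of this kind without knowing z\*.

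### 3.1 Finding an Exit

The algorithm holds a safe set K, a start vertex v ∈ K, and a set Λ of *goals*. For y ∈ K, let C_y be the component of y in Γ − (K∖{y}). Call y *open* if C_y contains a goal outside K, and *closed* otherwise.

Let M be the undirected graph on K that joins each closed y to every other vertex of K adjacent to C_y. Each edge of M corresponds to a path in Γ whose interior avoids K.

**Lemma 4.** *Suppose that T ⊆ Λ∖K, and that either s = v or s ∈ Λ∖K. Given M and the open vertices, we can compute in Õ(poly(|K|)) work an open vertex x and a safe set S₀ ⊆ K with v, x ∈ S₀ and |S₀| ≤ 3(log₂|K| + 1).*

*Proof.* Consider a path from a vertex of K to a goal outside K. Its last vertex in K is open. Its vertices in K, up to the first open one, form a path in M. In particular, the component of v in M contains an open vertex. Restrict M to this component.

Say that y *dominates* u if every path from v to u in M contains y. This is the ancestor relation of a tree rooted at v. Let Out(y) be the set of open vertices that y dominates.

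Starting from v, repeatedly descend to the child with the smallest nonempty set Out, and stop at the first open vertex x. This gives a sequence v = y₀, …, y_p = x. Whenever Out(y_i) changes, its size at least halves. The sequence therefore splits into at most log₂|K| + 1 maximal *runs* on which Out is constant. From each run, put into S₀ its first vertex, its last vertex, and its interior vertex of highest priority, if it has one.

We show that S₀ is safe. If z\* ∉ K, then all of K lies in one component of Γ − z\*. If z\* ∈ K is none of the y_i, then it does not dominate x. Some path from v to x in M then avoids z\*. That path contains every y_i, and it yields a walk in Γ − z\*. If z\* is the first or last vertex of a run, then z\* ∈ S₀.

It remains to consider z\* = y_i in a run y_a, …, y_b with a < i < b. Take any simple path P from s to T. It passes through y_i. Follow P from y_i in both directions, each time until reaching v or an open vertex. By the hypotheses and the first paragraph, this gives two paths in M that share only y_i. Each has one of two types.

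- **It ends at some u ∈ Out(y_i).** Let i < l ≤ b. Then y_l dominates u, but some path from v to y_i avoids y_l. So our path contains y_l.
- **It ends at v, or at an open u ∉ Out(y_i).** Let a ≤ l < i. If it ends at v, it contains y_l, because y_l dominates y_i. Otherwise some path from v to u avoids y_l. Our path must then contain y_l, again because y_l dominates y_i.

Two paths of the same type would share y_{i+1} or y_{i−1}. So there is one of each type, and P contains the whole run. Since P was arbitrary, every interior vertex of the run is a separator. The one of highest priority is therefore z\*, and z\* ∈ S₀. ∎

### 3.2 The Algorithm

Let k be the least power of two with k^ε ≥ γ³. Let I be the least integer with k^I ≥ 2U. Put κ = 1 + 3kγ² and r = γ(κ+2). A *trial* draws the following sets independently.

- **Landmarks.** L₀ is the set of all vertices. For 1 ≤ j ≤ I, L_j is the intersection of L_{j−1} with an r-wise independent random set of rate 1/k.
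- **Filters.** F₁, …, F_I are random sets of rate 1/16.

The goals are Λ_j = L_j ∪ T ∪ {s} for j < I, and Λ_I = L_I ∪ T. The procedure Reach(j,v) returns a set that contains v and a vertex of Λ_j. The trial outputs Reach(I,s).

**Algorithm 1: Reach(j, v)**

```
 1  if v ∈ Λ_j then return {v}
 2  K ← {v}
 3  repeat kγ times
 4      classify the vertices of K and build M, with goals Λ_{j−1}
 5      compute x and S₀ by Lemma 4
 6      find a walk x = w₀, …, w_p avoiding K∖{x}, with w_p ∈ Λ_{j−1}∖K
 7      (lo, S₁) ← (0, {x});  (hi, S₂) ← (p, {w_p})
 8      while hi − lo > 1
 9          mid ← ⌊(lo+hi)/2⌋;  A ← Reach(j−1, w_mid)
10          if A meets K then (lo, S₁) ← (mid, A) else (hi, S₂) ← (mid, A)
11      S ← S₀ ∪ S₁ ∪ S₂
12      if S contains some ℓ ∈ Λ_j then return {v, ℓ} ∪ (S ∩ F_j)
13      K ← K ∪ S
14  abort
```

Line 4 runs Explore(y, K∖{y}, B_j) for each y ∈ K, where B_j = 4(rk^{j−1} + κ + 1). If a goal outside K is seen, y is open. Otherwise, if the answer is *complete*, y is closed, and the reported arcs give its edges in M. In the remaining case the trial aborts.

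Line 6 makes the same call from x, using a stored seed, and aborts if no goal outside K is seen. Line 9 accesses the walk by replaying this call.

The trial also aborts if Line 12 would return more than γ vertices. Since |S₀| ≤ γ, we always have |S| ≤ 3γ and |K| ≤ κ.

### 3.3 Correctness and Efficiency

**Lemma 5.** *If z\* lies in every F_j and every classification on Line 4 is correct, then every set returned by* Reach *is safe.*

*Proof.* We use induction on j, with the loop invariant that K is safe and disjoint from Λ_j. The invariant gives T ⊆ Λ_{j−1}∖K. If j < I, it also gives s ∈ Λ_{j−1}∖K, and if j = I, then v = s. So Lemma 4 applies, and S₀ is safe.

After the binary search, S₁ and S₂ are safe. They contain the consecutive walk vertices w_lo and w_hi, and S₁ meets K. Suppose that z\* ∉ S. Then S₁ ∪ S₂ lies in one component of Γ − z\*, and so does S₀. These two components coincide:

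- If z\* ∉ K, then K lies in one component, and it meets both S₀ and S₁.
- If z\* ∈ K, then z\* ∈ K∖{x}, since x ∈ S. So the walk from x ∈ S₀ to w_lo ∈ S₁ avoids z\*.

Thus S is safe. It shares v with K, so K ∪ S is safe. The set on Line 12 is a subset of S that contains z\* whenever S does, so it is safe too. ∎

**Lemma 6.** *A trial aborts or misclassifies a vertex with negligible probability.**Proof.* A trial makes N^{O(1)} calls, so failures of Lemma 2 and of the generator are negligible. Three other bad events remain.

The arguments of a call may depend on the hash functions, which we handle as follows. For each possible argument α, let φ(α) be the probability of the bad event conditioned on all hash functions. Every call uses fresh coins, so its conditional probability of being bad is at most Σ_α φ(α). It therefore suffices to bound the probability for a fixed α and sum over α.

*An exploration reports more than B_j distinct arcs but sees no new goal.* Fix its start y and its forbidden set Z. The run is then independent of L_{j−1}, and it sees at least rk^{j−1} vertices other than y. By (1), none of them is in L_{j−1} with probability 2^{−Ω(r)}. There are at most N^{κ+2} choices of (y,Z), so the sum is negligible.

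*Line 14 is reached.* Fix j and v. Run the loop ignoring L_j, so that it stops only at the other elements of Λ_j. This process is independent of the hash function that selects L_j from L_{j−1}. It agrees with the real process until the real one returns.

In every iteration, S₂ is disjoint from K and contains a vertex of Λ_{j−1}. If the iteration does not return, that vertex is in L_{j−1}. So reaching Line 14 requires the modified process to find kγ distinct vertices of L_{j−1}, none of them in L_j. By (1), this has negligible probability.

*The returned set is too large.* For fixed j and v, the final set S is independent of F_j and has at most 3γ elements. By (1), |S ∩ F_j| ≤ γ/2 except with negligible probability. ∎

*Proof of Theorem 3.* With probability 16^{−I}, z\* belongs to every filter. Independently, with probability at least 1 − U/k^I ≥ 1/2, the component of s in Γ − z\* avoids L_I. That component always avoids T.

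By Lemmas 5 and 6, the output of a trial therefore contains z\* with probability at least 16^{−I}/4. We run γ·16^I independent trials, check each output vertex, and remember the accepted vertex of highest priority.

Let W_j be the work of Reach(j,·). The walk on Line 6 has polynomial length, so each binary search makes at most γ recursive calls. Hence

W_j ≤ kγ²·W_{j−1} + Õ(k^{(j−1)(1+ε)}).

Since kγ² ≤ k^{1+ε}, we get W_I = Õ(k^{I(1+ε)}). Also 16^I ≤ k^{εI} and k^I ≤ 2kU, so the total work is Õ(U^{1+2ε}). Each of the O(log N) recursion levels stores only K, M, a seed, and a few sets of size O(γ). ∎

## 4 Bridges and Articulation Points

We split the listing into one job per edge. Most jobs are small, and every output is assigned to exactly one job.

**Priorities.** Hash the vertices of G′ to ⌈log₂N⌉-bit strings, γ-wise independently. The *level* of a vertex is the number of leading zeros in its hash. Priority is by level, with ties broken by name.

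Consider the following N^{O(1)} sets, which depend only on G:

- the edge-vertices of any component of G′, or of G′ − z for any z;
- for any connected vertices u and w, the vertices that lie on all u–w paths.

By (1), except with negligible probability, the following statements hold for each such set D and each j.

(2) If D has no vertex of level above j, then |D| ≤ γ2^{j+1}, and D has at most 3γ vertices of level j.

(3) G′ has O(N/2^j + γ) vertices of level j.

For an edge-vertex s, let T_s be the set of edge-vertices of higher priority, and let U_s = min(N, 6γ·2^{level(s)}). A connected subgraph of G′ with e ≥ 1 edge-vertices has at most 3e vertices. So by (2), any component of G′ or of G′ − z that avoids T_s has at most U_s vertices.

**The job of s.** Each edge-vertex s does the following. Steps 1 and 2 use Explore with B = 4U_s + 4.

1. Test whether the component of s avoids T_s. If so, call s a *root*.
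2. Output s if its two neighbors lie in different components of G′ − s and at least one of these components avoids T_s.
3. If s is not a root, output every separator of s from T_s, once.

Consider a vertex z of G that lies in d ≥ 1 blocks. Deleting z splits its component of G′ into d parts, each containing an edge-vertex. The job of s outputs z exactly when s is the highest edge-vertex of one of these parts and is not the root. So z is output d − 1 times.

Next consider an edge-vertex e. It can be output only if it is a bridge. If one of its two sides avoids T_e, its own job outputs it in Step 2, and no other job does. Otherwise, it is output only in Step 3, by the highest edge-vertex on the side without the root. So each bridge is output once.

**Listing the separators.** It remains to implement Step 3. Fix a shortest path from s to T_s. Let z₁, …, z_p be the separators in their order on this path, and let z₀ = s.

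Every simple path from s to T_s meets the separators in this order, since otherwise splicing it with the fixed path would avoid one of them. Splicing also shows two further facts:

- The vertices on all paths from z_i to z_l, for i < l, are exactly z_i, …, z_l.
- The separators of z_i from T_s are exactly z_{i+1}, …, z_p.

Let D_i be the component of s in G′ − z_i, and let D₀ = ∅. These sets increase with i, and |D_p| ≤ U_s.

We first find z_p. Starting from a = s, we replace a by TopSep(G′,a,T_s,U_s) until no separator is returned. If p > 0, we output z_p and call TopSep(G′,s,{z_p},U_s). If that returns a vertex z, we call Between(s,z,z_p).

The procedure Between(a,z,b) receives three vertices of the sequence, in order. It lists all separators strictly between a and b.

1. Output z. Let R be the component of z in G′ − {a,b}.
2. Run Explore(z,{a,b},B) for B = 1, 2, 4, … until it returns *complete*. Let U be the number of reports in the last run, capped at N.
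3. If TopSep(G′−b, z, {a}, U) returns a vertex y, call Between(a,y,z).
4. If TopSep(G′−a, z, {b}, U) returns a vertex y, call Between(z,y,b).

Since z lies on every a–b path, no simple z–a path uses b, and no simple z–b path uses a. The deletions in Steps 3 and 4 therefore do not change the separators. Step 2 gives |R| ≤ U = Õ(|R|^{1+ε}). In both calls to TopSep, deleting a separator leaves z in a subset of R, so the hypothesis of Theorem 3 holds. Excluding recursion, the procedure takes Õ(|R|^{1+5ε}) work.

**Work and space.** Along any branch of the recursion, the intervals of separators are nested, and each chosen separator has the highest priority in its interval. The chosen separators of level j all lie in the first interval whose highest level is j. By (2), there are at most 3γ of them. So the recursion depth is O(log²N). The same argument bounds the number of steps needed to find z_p.

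If a = z_i and b = z_l, then R ⊆ D_l∖D_i. The sets R at one recursion depth are thus disjoint subsets of D_p. The job of s therefore takes Õ(U_s^{1+5ε}) work and Õ(1) space. By (3), all jobs together take Õ(N^{1+5ε}) work. We stop the algorithm if it exceeds these bounds.

**Counts and queries.** The number of blocks is the number of roots plus the number of times that a vertex of G is output. The number of 2-edge-connected components is the total number of roots, bridges, and isolated vertices.

For two given vertices u and w, Lemma 2 decides whether they are connected. If they are, we call TopSep(G′,u,{w},N). Ranking the vertices of G above all edge-vertices reveals whether a vertex separates u from w. The opposite ranking reveals whether a bridge does.

Replacing ε by ε/6, we obtain Theorem 1. ∎

**Related Work.** Space-efficient versions of depth-first search solve biconnectivity in linear or near-linear time with Ω(n) bits [6, 15, 17]. Hutton and Melrod [16] obtain stronger PIP algorithms for array problems by encoding data in the input, which a read-only graph does not allow.

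Time–space tradeoffs for s–t connectivity begin with the random walk of Aleliunas et al. [1]. They continue with the landmark algorithms of Broder et al. [5], Feige [9], and Kosowski [18]; see [2] for a recent account. Edmonds [8] proved a time lower bound of n^{1+Ω(1/log log n)} for automata with few pebbles, which is consistent with Lemma 2.

Several of our ingredients adapt earlier ideas. Random landmarks come from [4, 5]. Escaping a small side of a cut by reaching a random distant vertex is used in local cut algorithms [11]. Compressing unbranched stretches of a tree, as in Lemma 4, is familiar from dynamic 2-edge-connectivity [13]. Charging a region to its highest-priority element is the cycle-leader technique [10]. In the appendix, the jumps resemble rank-based links in small-world networks [12, 19], and watching a walk only on a subset is the Schur complement, used for shortcutting walks in [21].

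## 5 Conclusion

We showed that, with randomization, the bridges and articulation points of a read-only graph can be listed in O((n+m)^{1+ε}) work and polylogarithmic space. The quadratic work–space product of earlier algorithms is therefore not inherent. It remains open whether auxiliary space S permits span close to (n+m)/S at this work, and whether safe sets extend to cuts of larger constant size.

## A Appendix: Exploration in Small Space

We prove Lemma 2. Apart from x, Z, B, C, N, γ, and ε, the notation here is local.

Call a symmetric stochastic matrix P on a set X *linked* if Σ_{u∈A, w∉A} P(u,w) ≥ 1/4 for every nonempty A ⊊ X. Given a sampler for the rows of a linked matrix, we will construct a sampler for a linked matrix on a much sparser set of states. All state sets will have size N^{O(1)}.

Let k be a power of two of order (log N)^{c′/ε}, for a large absolute constant c′. Put b = kγ = 2^J and Δ = 4γ.

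### A.1 A Walk with Long Jumps

Let H be the random graph on X in which each pair {u,w} is an edge independently with probability 1 − exp(−γP(u,w)). Call H *good* if it is connected and all its degrees are less than Δ.

H is good except with negligible probability. Each degree is dominated by a Poisson variable of mean γ. For connectivity, view H as a union of γ independent rounds. While there are several components, a round gives each of them an outgoing edge with probability at least 1 − e^{−1/4} > 1/5. So the number of components minus one shrinks in expectation by a factor of at most 9/10 per round.

We can sample H lazily. To *expand* a state u, draw a Poisson(γ) number of samples from P(u,·), and join u to those sampled states that are distinct from u and not yet expanded. Edges to states expanded earlier were decided at that time. Since P is symmetric, this gives exactly the distribution of H.

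Let rank_u(w) be the position of w in the breadth-first search of H from u, with neighbors scanned in order of name. Define one step from u as follows.

1. Choose j ∈ {1,…,J} with probability 2^{−j}. With the remaining probability, stay.
2. Choose i ∈ {1,…,2^j} uniformly.
3. Move to the state w with rank_u(w) = i, provided that it exists and rank_w(u) ≤ 2^j. Otherwise, stay.

The transition matrix Q_H of this step is symmetric. If u ≠ w and both ranks are at most a power of two s ≤ b, then Q_H(u,w) ≥ 1/s².

Using a fresh H at every step gives the symmetric irreducible chain Q = E[Q_H]. A step expands at most 2^{j+1} states. This bound has mean 2J and maximum 2b.

For f: X → ℝ, define

𝓔_H(f) = Σ_{{u,w}} Q_H(u,w)(f(u) − f(w))², and 𝓔(f) = E[𝓔_H(f)].

**Lemma 7.** *There is an integer ρ = O(log³N) such that, if H is good and rank_u(w) ≤ b, then (f(u) − f(w))² ≤ ρ·𝓔_H(f) for every f.*

*Proof.* By scaling, assume that 𝓔_H(f) ≤ 1. Adjacent states have ranks at most Δ from each other, so their values differ by at most Δ.

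For a power of two s ≤ b, let D(s) be the largest value of |f(u) − f(w)| with rank_u(w) ≤ s. Fix a power of two t ≥ 2. For s < t we have D(s) ≤ tΔ.

Now let s ≥ t and rank_u(w) ≤ s, and let d be the distance from u to w. The ball of radius d − 1 about u has fewer than s states. Follow a shortest path from u to w. From a point z at remaining distance a ≥ 6, advance by δ = ⌊(a−1)/5⌋ ≥ a/10 edges to a point z′. After at most 7J such moves, at most five edges remain.

We bound |f(z) − f(z′)| for one move. If either point has rank at most s/t from the other, the difference is at most D(s/t).

Otherwise, let A and A′ be the first s/t states in the searches from z and z′. They lie within distance δ of z and z′, respectively. Any y ∈ A and y′ ∈ A′ are within distance 3δ of each other. Their balls of radius 3δ lie in the ball of radius 5δ about z, and hence in the ball of radius d − 1 about u. So Q_H(y,y′) ≥ 1/s² whenever y ≠ y′.

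By Cauchy–Schwarz, the squared difference between the averages of f on A and on A′ is at most (t/s)²·2s² = 2t². These averages are within D(s/t) of f(z) and f(z′), respectively. Hence

D(s) ≤ 7J(2D(s/t) + 2t) + 5Δ.

By induction, D(b) ≤ tΔ(33J)^{J/log₂t}. Taking log₂t = ⌈√(J log₂(33J))⌉ gives D(b)² ≤ Δ²·2^{O(√(J log J))}. Since J = O(log log N), this is O(log³N). ∎

By Markov's inequality, for every f there is a good H with 𝓔_H(f) ≤ 2𝓔(f). We use this fact twice below.

### A.2 Passing to Landmarks

Assume that |X| > b. A *killed walk* follows Q, but stops before each step with probability θ = 1/(ρb). Let 𝒢(u,w) be its expected number of visits to w when started at u. The matrix 𝒢 = (Id − (1−θ)Q)^{−1} is symmetric and has row sums ρb.

Among any b states, one has f² ≤ ‖f‖₂²/b. Lemma 7 therefore gives

f(u)² ≤ 2‖f‖₂²/b + 4ρ𝓔(f).

For f = 𝒢(·,u), we have f(u) = θ‖f‖₂² + (1−θ)𝓔(f). Substituting yields 𝒢(u,u) ≤ 10ρ. It follows that all entries of 𝒢 are at most 10ρ, and that

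(4) a killed walk from u visits w with probability at least 𝒢(u,w)/(10ρ).

Let L consist of one prescribed state together with a random subset of X of rate 1/k. Put μ = ργ, and write 𝒢(u,A) = Σ_{a∈A} 𝒢(u,a). By (1), except with negligible probability,

(5) μ/2 ≤ 𝒢(u,L) ≤ 2μ for all u ∈ X.

Put q = 200ρ and X′ = L × {1,…,q}. Define P′ on X′ as follows. From (a,i), with probability 1/2 keep a. Otherwise, run Q from a until it next visits L, and replace a by the state reached. In both cases, choose the second coordinate uniformly.

**Lemma 8.** *Assume (5). Then P′ is linked. Except with negligible probability, one sample from P′ uses k·(log N)^{O(1)} samples from P.*

*Proof.* P′ is symmetric by reversal of paths.

By (5) and the Markov property, a killed walk from any state visits L with probability at least 1/4. So Q visits L within 3ρb steps with probability at least 1/4 − e^{−3} > 1/5. Except with negligible probability, a sample therefore takes O(γρb) steps. By Chernoff bounds, these steps make O(γρbJ) expansions, each using at most 2γ samples.

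For the cut bound we use the Dirichlet principle [7]. For disjoint nonempty sets A and A′, the minimum of 𝓔(f) over all f with f = 1 on A and f = 0 on A′ equals

Σ_{a∈A} Pr[the walk from a reaches A′ before returning to A].

The minimizer takes values in [0,1].

Let u ∉ L. A killed walk from u reaches L with probability at least 1/4, and it visits u at most 10ρ times in expectation. So Q goes from u to L before returning to u with probability at least 1/(40ρ). Thus every function h that vanishes on L satisfies h(u)² ≤ 40ρ𝓔(h) for all u.

Now let A be a nonempty proper subset of L. Let f be the minimizer for A and L∖A, and put h = min(f, 1−f). Then h vanishes on L, and 𝓔(h) ≤ 𝓔(f). A good H with 𝓔_H(f) ≤ 2𝓔(f) has an edge uw with f(u) ≥ 1/2 > f(w). Hence

1 = h(u) + (f(u) − f(w)) + h(w) ≤ (2√40 + √2)·√(ρ𝓔(f)).

So 𝓔(f) ≥ 1/q, and the cut A × {1,…,q} has weight q𝓔(f)/2 ≥ 1/2 under P′. Every other cut splits the copies of some state, and has weight at least (q−1)/(2q) ≥ 1/4. ∎

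**Lemma 9.** *Assume (5), and let A ⊆ L be nonempty. Run 128μ²γ independent killed walks from each state of A. Except with negligible probability, they visit at least k|A|/8 states, and if A = L, they visit all of X.*

*Proof.* Consider one batch, consisting of one walk from each state of A. By (4), it visits w with probability at least 1 − exp(−𝒢(w,A)/(10ρ)). If A = L, this is at least 1 − e^{−γ/20}.

In general, (5) shows that this probability is at least 𝒢(w,A)/(4μ). So the number Y of visited states has EY ≥ k|A|/4. Also, Y is at most the total number of visits, so E[Y²] ≤ 2(kμ|A|)².

The Paley–Zygmund inequality gives Pr[Y ≥ k|A|/8] ≥ 1/(128μ²). All batches fail with probability at most e^{−γ}. ∎

### A.3 The Procedure

**The chains.** Let X₀ be the set of arcs with tail in C. From an arc with tail u, the chain P₀ first chooses a vertex w. With probability 1/2 it takes w = u. Otherwise it takes a uniform neighbor of u, replaced by u if that neighbor is in Z. It then moves to a uniform arc with tail w.

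This matrix is symmetric. A cut that splits the arcs of a vertex of degree d has weight at least (d−1)/(2d) ≥ 1/4. Any other cut separates the arcs of two adjacent vertices, and has weight at least 1/2. So P₀ is linked.

Let g = k/(8q), and let I be the least integer with g^I > B. Let x₀ be an arc with tail x. For i = 0, …, I−1, search a fresh graph H for P_i from x_i, until b+1 states are found or the search is exhausted.

- If it is exhausted first, stop. The states found are all of X_i.
- Otherwise, apply Section A.2 with a new hash function and the prescribed state x_i. This defines X_{i+1} and P_{i+1}. Put x_{i+1} = (x_i,1).

The chains are never stored. A sample from P_{i+1} is generated by recursive samples from P_i.

**Reporting arcs.** Visit(0,y) reports the arc y. For y = (a,·), Visit(i+1,y) runs the walks of Lemma 9 from a, and calls Visit(i,·) on every state they visit.

If the loop stopped at level i, we call Visit(i,·) on all of X_i and return *complete*. Otherwise we call Visit(I,x_I) and return *large*.

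Let V_i be the set of states passed to Visit(i,·). The walks that produce V_i use coins independent of V_{i+1}, and they start from at least |V_{i+1}|/q distinct landmarks. Lemma 9 gives |V_i| ≥ g|V_{i+1}|, and it gives V_i = X_i whenever V_{i+1} = X_{i+1}. So V₀ = X₀ in the first case, and |V₀| ≥ g^I > B in the second.

**Cost.** A sample or a Visit at one level makes at most β = k·(log N)^{O(1)} calls at the next lower level, and does Õ(1) other work. We abort if this bound or the bound of 2γ samples per expansion is exceeded, which has negligible probability. The uniform, Bernoulli, and Poisson variables are generated with negligible error in Õ(1) work each.

For large c′ we have q ≤ g and β ≤ g^{1+ε}. The first inequality gives |X_i| ≤ g^I|X₀| = N^{O(1)}, and it shows that state names have O(log N) bits. The second bounds the work by Õ(β^I) = Õ(B^{1+ε}).

There are O(log N) active calls, each storing O(bγ) states. New vertices arise only through steps of P₀. This proves Lemma 2. ∎
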